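# UNIVERSAL BOUNDS ON THE SECOND-DERIVATIVE SPECTRUM OF AN OPTIMUM QUANTIZER FOR A LOG-CONCAVE SIGNAL

Claude

*Autonomous unpublished manuscript*

## Abstract

Fleischer's test for the minimality of a quantizer uses only the sign of the smallest eigenvalue of a tridiagonal matrix of second derivatives. This paper asks where all the eigenvalues lie. For every log-concave density, every number of levels $N\ge2$, and every $r$th power error with $r>1$, the $k$th eigenvalue of the naturally normalized matrix lies between $\sin^2\frac{(k-1)\pi}{2N}$ and $\sin^2\frac{(k+1)\pi}{2N+2}$. The spectrum is thus that of the uniform quantizer to within one index.

The proof rests on a companion to Fleischer's row-sum inequality which runs in the opposite direction. For log-concave densities and mean square error, two sharp constants follow. The output entropy of the optimum quantizer is within $\ln3-2/3$ nats (about 0.623 bit) of $\ln N$. As $N\to\infty$, the best local rate of Lloyd's iteration over all such densities is asymptotically $3/2$ times the rate for the uniform density.

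## 1. Introduction

An optimum quantizer is usually computed by alternately adjusting its end-points and its representative values. Fleischer [1] wrote down the matrix $G$ of second derivatives of the error power. He showed that its row-sums are positive at a stationary point whenever $(\ln p)''<0$, where $p$ is the signal density. He also reported Goldstein's observation that the alternating method is already very slow at sixteen levels.

Both facts concern the lowest eigenvalue of $G$. The others govern the remaining modes of the iteration, and the cost of the remaining ways of misplacing the levels. Since a log-concave density may be skewed, truncated, or have many corners, these eigenvalues might be expected to depend strongly on it. It will be shown that they do not.

After a review of earlier work, a lower bound on the off-diagonal entries of $G$ is derived. Together with Fleischer's upper bound, it locates every eigenvalue. It also gives a concavity law for the output probabilities.

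## 2. Preliminary Analysis

Throughout, $p$ is a probability density which is positive on an interval $(e_0,e_N)$, possibly infinite, and zero outside it. The function $\ell=\ln p$ is concave, and $\ell'$ denotes its right derivative. No further smoothness is assumed.

Fix $N\ge2$ and $r>1$. A quantizer with intervals $R_i=(e_{i-1},e_i)$ and representative values $x_i\in R_i$ has error

$$P=\sum_{i=1}^N\int_{R_i}|x-x_i|^r p(x)\,dx. \tag{1}$$

Put $\psi(y)=|y|^{r-1}\operatorname{sgn}y$. The quantizer is *stationary* if it satisfies the conditions of Lloyd [2] and Max [3]:

$$\int_{R_i}\psi(x-x_i)p(x)\,dx=0,\qquad i=1,\dots,N, \tag{2}$$

$$e_i=\tfrac12(x_i+x_{i+1}),\qquad i=1,\dots,N-1. \tag{3}$$

The point defined by (2) will be called the centroid for every $r$. Trushkin [4] and Kieffer [5], extending [1], showed that under the present assumptions there is exactly one stationary quantizer. It is therefore the optimum one. Only (2) and (3) are used below.

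Let $d_i=(x_{i+1}-x_i)/2$, and define

$$a_i=\int_{R_i}\psi'(x-x_i)p(x)\,dx,\qquad b_i=\psi(d_i)p(e_i),\qquad b_0=b_N=0. \tag{4}$$

For $r=2$ these are Fleischer's quantities, and $a_i$ is the probability of the $i$th level. When the end-points are eliminated by (3), the second-derivative matrix of $P$ is $(r/2)G$, where

$$f^TGf=2\sum_{i=1}^Na_if_i^2-\sum_{i=1}^{N-1}b_i(f_i+f_{i+1})^2. \tag{5}$$

Let $A=\operatorname{diag}(a_i)$. The objects of study are the eigenvalues $\lambda_1\le\dots\le\lambda_N$ of

$$Gf=2\lambda Af. \tag{6}$$

They compare the curvature of $P$ when the end-points follow the levels with its curvature when the end-points are held fixed. Also, differentiation of (2) shows that Lloyd's iteration, (3) followed by (2), has Jacobian $I-(2A)^{-1}G$ at the optimum. The $k$th mode of the linearized iteration is therefore multiplied by $1-\lambda_k$ at each step.

Fleischer's row-sum inequality follows from integration by parts and (2):

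$$a_i-b_{i-1}-b_i\ \ge\ \int_{R_i}\psi(x-x_i)\,[\ell'(x_i)-\ell'(x)]\,p(x)\,dx\ \ge\ 0. \tag{7}$$

The first relation is an equality, except for a nonnegative boundary term at a finite end of the support.

Later work has concentrated on $\lambda_1$. Kieffer [6] proved exponential convergence of Lloyd's iteration under a nondegeneracy assumption. Du, Faber and Gunzburger [7] and Du, Emelianenko and Ju [8] treated the uniform density. For smooth densities they studied contraction factors of the form $1-C/N^2$, with $C$ depending on the density. Liu and Pagès [9] gave criteria for positive definiteness of $G$, and Boutoille and Pagès [10] carried the uniqueness argument over to Bregman divergences. I know of no earlier result that locates the whole spectrum uniformly over log-concave densities.

## 3. A Companion Inequality

Inequality (7) says that the $b_i$ are not too large. They also cannot be too small.

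**Theorem 1:** At a stationary quantizer of a log-concave density, for any $r>1$,

$$4b_i^2\ \ge\ a_ia_{i+1},\qquad i=1,\dots,N-1. \tag{8}$$

The proof is a reduction to the density $e^{-x}$, for which some notation is needed. Let an interval of length $h$ have its centroid at distance $u(h)$ from the left end and $v(h)=h-u(h)$ from the right end. Thus

$$\int_0^u\psi(y)e^{y}\,dy=\int_0^v\psi(y)e^{-y}\,dy, \tag{9}$$

and $u<v$. Define

$$\alpha(h)=\frac{\psi(u)e^u}{\psi(u)e^u+\psi(v)e^{-v}},\qquad \beta=1-\alpha,\qquad L=\ln\frac{\alpha}{\beta}. \tag{10}$$

Differentiating (9) gives $u'=\beta$ and $v'=\alpha$. Integration by parts shows that the denominator in (10) equals $\int_{-u}^v\psi'(y)e^{-y}dy$. Hence $\alpha$ and $\beta$ are the ratios $b/a$ at the left and right ends of the interval.

**Lemma:** The function $L$ is smooth and convex on $[0,\infty)$, with $L(0)=0$ and $L'(0)=2/(r+1)$.

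The Lemma is proved in Appendix 1.

**Proof of Theorem 1:** Take $e_i$ as the origin and write $d=d_i$. Since (8) is homogeneous in $p$, assume $p(0)=1$. A supporting line of $\ell$ at the origin gives
$$p(x)=e^{-\kappa x}f(x),$$
where $f(0)=1$ and $f$ is nonincreasing in $|x|$ on each side. By reflection, assume $\kappa\ge0$.

Let $f_+$ equal $f$ on $R_{i+1}$ and zero to its right. Then $\psi(x-d)[f(d)-f_+(x)]\ge0$ for $x>0$. Integrating against $e^{-\kappa x}$ and using (2) gives
$$\int_0^\infty\psi(x-d)e^{-\kappa x}dx\ge0.$$
Consequently there is an $h_+\in(d,\infty]$ such that $d$ is the centroid of $e^{-\kappa x}$ on $(0,h_+)$. The function
$$\chi(x)=\psi'(x-d)-\frac{r-1}{h_+-d}\,\psi(x-d)$$
is nonnegative on $(0,h_+)$ and nonpositive beyond. Since $0\le f_+\le1$, the two centroid conditions give
$$a_{i+1}=\int_0^\infty\chi f_+e^{-\kappa x}dx\le\int_0^{h_+}\chi e^{-\kappa x}dx=\int_0^{h_+}\psi'(x-d)e^{-\kappa x}dx.$$

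This argument does not use the sign of $\kappa$. It therefore applies on the left as well, and produces a finite interval $(-h_-,0)$. Replacing $p$ by $e^{-\kappa x}$ on the two new intervals preserves $b_i$ and can only increase $a_i$ and $a_{i+1}$. It is enough to prove (8) after this replacement.

If $\kappa=0$, then $a_i=a_{i+1}=2b_i$. Otherwise rescale so that $\kappa=1$. Then
$$v(h_-)=d=u(h_+),\qquad \frac{4b_i^2}{a_ia_{i+1}}=4\beta(h_-)\alpha(h_+).$$
Since $u<v$ and $v$ is increasing, $h_-<h_+$.

Now regard $d$ as a variable. As $d\to0$, the last product tends to 1. While $h_+$ is finite, the derivatives of $h_+$ and $h_-$ with respect to $d$ are $1/\beta(h_+)$ and $1/\alpha(h_-)$. Moreover $(\ln\alpha)'=\beta L'$ and $(\ln\beta)'=-\alpha L'$. By the Lemma,

$$\frac{\partial}{\partial d}\ln[\beta(h_-)\alpha(h_+)]=L'(h_+)-L'(h_-)\ge0. \tag{11}$$

This proves (8) for finite $h_+$. The case $h_+=\infty$ follows by continuity. Q.E.D.

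One by-product will be needed later. With $\kappa=1$, we have $h_+\ge2d$ and $L(h)\ge2h/(r+1)$, while $2\alpha=1+\tanh(L/2)$. Hence, for any supporting slope $\sigma$ of $\ell$ at $e_i$,

$$\max\left(\frac{2b_i}{a_i},\frac{2b_i}{a_{i+1}}\right)\ge1+\tanh\frac{2|\sigma|d_i}{r+1}. \tag{12}$$

## 4. Consequences of the Companion Inequality

For the uniform density, $\lambda_k=\sin^2(k\pi/2N)$; see Section 5. The main result says that no log-concave density moves an eigenvalue past either neighboring value in this list.

**Theorem 2:** At the optimum quantizer of a log-concave density, for any $r>1$, $N\ge2$ and $1\le k\le N$,

$$\sin^2\frac{(k-1)\pi}{2N}\ \le\ \lambda_k\ \le\ \sin^2\frac{(k+1)\pi}{2N+2}. \tag{13}$$

In addition,

$$\lambda_k\le2\sin^2\frac{k\pi}{2N}. \tag{14}$$

The lower bound for $k=1$ is Fleischer's positivity result in its non-strict form.

The proof uses only (7) and (8), together with the monotonicity and interlacing theorems for symmetric matrices [11]. Two familiar devices also enter: reversing the factors of a bidiagonal factorization, and alternating signs to play one end of the spectrum against the other, as in [12].

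**Proof:** Put

$$s_i=\frac{2b_i}{a_i},\qquad t_i=\frac{2b_{i-1}}{a_i},\qquad c_i=\sqrt{s_it_{i+1}},\qquad V_i=2-s_i-t_i. \tag{15}$$

Then (7) and (8) read $V_i\ge0$ and $c_i\ge1$.

Let $C$ be the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $c_i$, and let $V=\operatorname{diag}(V_i)$. Let $B$ be the $(N-1)\times N$ matrix whose $i$th row has $\sqrt{s_i}$ and $\sqrt{t_{i+1}}$ in columns $i$ and $i+1$, and zeros elsewhere. By (5),

$$M=4I-2A^{-1/2}GA^{-1/2}=2I+C-V=B^TB. \tag{16}$$

Write $\mu_k(\cdot)$ for the $k$th largest eigenvalue, so that $\mu_k(M)=4(1-\lambda_k)$. Since $B$ has only $N-1$ rows, $\lambda_N=1$.

Let $S=\operatorname{diag}((-1)^i)$, of whichever order is required. Conjugation by $S$ reverses the off-diagonal signs of a tridiagonal matrix. Finally, let $K_n$ be the $n\times n$ tridiagonal matrix with diagonal entries 2 and off-diagonal entries 1. Its eigenvalues are
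$$\mu_j(K_n)=4\cos^2\frac{j\pi}{2n+2}.$$

*The upper bound in (13).* Divide the $i$th row of $B$ by $\sqrt{c_i}$ to obtain $B_-$. Then $M_-=B_-^TB_-\le M$. The matrix $M_-$ has off-diagonal entries 1 and diagonal entries at most 2, so $M_-\le K_N$ as well.

The matrix $T=B_-B_-^T$ is tridiagonal of order $N-1$, and $\mu_j(T)=\mu_j(M_-)$ for $j<N$. Its diagonal entries are $(s_i+t_{i+1})/c_i\ge2$. Therefore $T\ge4I-STS$. For $k<N$ it follows that
$$\mu_k(M)\ge\mu_k(T)\ge4-\mu_{N-k}(T)\ge4-\mu_{N-k}(K_N)=4\cos^2\frac{(k+1)\pi}{2N+2}.$$

*The lower bound in (13).* Let $M_+=2I+C\ge M$. Define
$$\bar t_1=0,\qquad \bar s_i=2-\bar t_i,\qquad \bar t_{i+1}=c_i^2/\bar s_i.$$
By induction, $\bar t_i\le t_i$ and $\bar s_i\ge s_i$, so the recursion is well defined.

Let $B_+$ be the $N\times N$ upper bidiagonal matrix with diagonal $\sqrt{\bar s_i}$ and superdiagonal $\sqrt{\bar t_{i+1}}$. Then $M_+=B_+^TB_+$. Let $\bar T$ be the leading block of order $N-1$ in $B_+B_+^T$. Its diagonal entries are $\bar s_i+\bar t_{i+1}$, and its $(i-1,i)$ entry is $\sqrt{\bar s_i\bar t_i}$. It will be shown that $\bar T\ge K_{N-1}$.

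For $x>0$, put
$$g(x)=x-1-\sqrt x+\frac1{\sqrt x}=\frac{(x-1)^2}{x+\sqrt x}.$$
For positive $x$ and $y$,

$$\begin{aligned}g(x)+g(y)&\le x+y-2&&\text{if }xy\ge1,\\ g(x)g(y)&\ge(1-\sqrt{xy})^2&&\text{if }x+y=2.\end{aligned} \tag{17}$$

In the first line, the right side exceeds the left by $(\sqrt x+\sqrt y)(1-1/\sqrt{xy})$. For the second, set $w=\sqrt{xy}\le1$. Since $\sqrt x+\sqrt y\le2$,
$$g(x)g(y)=\frac{(1-w^2)^2}{w(1+w+\sqrt x+\sqrt y)}\ge\frac{(1-w^2)^2}{w(3+w)}\ge(1-w)^2.$$

The first line of (17), with $g\ge0$, gives
$$z^T(\bar T-K_{N-1})z\ge\sum_{i=2}^{N-1}\left[g(\bar t_i)z_{i-1}^2-2\bigl(1-\sqrt{\bar s_i\bar t_i}\bigr)z_{i-1}z_i+g(\bar s_i)z_i^2\right].$$
Each bracket is nonnegative by the second line. Interlacing now yields

$$\mu_j(M_+)\ge4\cos^2\frac{j\pi}{2N} \tag{18}$$

for $j<N$. The same holds for $j=N$, because $M_+\ge0$.

Since $SM_+S=4I-M_+$, the spectrum of $M_+$ is symmetric about 2. Hence
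$$\mu_k(M)\le\mu_k(M_+)=4-\mu_{N+1-k}(M_+)\le4\cos^2\frac{(k-1)\pi}{2N}.$$

*The bound (14).* From $SMS\ge0$ we get $V\le2I-C$. Therefore
$$4I-M=2I-C+V\le2(4I-M_+),$$
and (14) follows from (18). Q.E.D.

Taking $k=1$ in (14), the spectral radius of the linearized Lloyd iteration is at least $\cos(\pi/N)$. At $N=16$, its slowest mode needs more than 118 steps to gain one decimal digit. The slowness which Goldstein observed is thus shared by every log-concave signal. On the other hand, at most one mode is slower than the slowest mode for the uniform density.

The same two inequalities also restrict the output of the quantizer.

**Theorem 3:** Let $p$ be log-concave and $r=2$. The output probabilities of the optimum quantizer satisfy

$$\sqrt{a_{i-1}}+\sqrt{a_{i+1}}\le2\sqrt{a_i},\qquad i=1,\dots,N, \tag{19}$$

where $a_0=a_{N+1}=0$. Any $j$ levels have total probability at least $(j/N)^3$, and

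$$-\sum_i a_i\ln a_i\ \ge\ \ln N-\left(\ln3-\tfrac23\right). \tag{20}$$

The constant in (20) is the best possible.

The high-resolution counterpart of (19) follows from known results. The Panter–Dite law [13] makes $\sqrt{a_i}$ approximately proportional to $p^{1/3}$, and a log-concave density is a concave function of its own distribution function [14]. Theorem 3 holds exactly for every $N$.

**Proof:** By (8) and (7),
$$\sqrt{a_i}\,(\sqrt{a_{i-1}}+\sqrt{a_{i+1}})\le2b_{i-1}+2b_i\le2a_i.$$
This is (19).

A concave sequence attains its minimum over any block at an end of the block. The $a_i$ can therefore be removed in nondecreasing order, each from one end of those remaining. Suppose $j$ have been removed, $1\le j<N$, with $m$ taken from the left. Let $F_j$ be their sum, and let $a_*$ be the smallest remaining term.

Concavity gives $a_l\ge a_*l^2/(m+1)^2$ for $l\le m$, and similarly on the right. The function $\gamma(m)=m(2m+1)/(6m+6)$ is convex, so
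$$\frac{F_j}{a_*}\ge\gamma(m)+\gamma(j-m)\ge\frac{j(j+1)}{3(j+2)}\ge\frac{j^3}{(j+1)^3-j^3}.$$
Since $F_{j+1}=F_j+a_*$, the ratio $F_j/j^3$ is nonincreasing. As $F_N=1$, it follows that $F_j\ge(j/N)^3$.

Thus $(a_i)$ is majorized by the probabilities $\pi_j=[j^3-(j-1)^3]/N^3$. The number $N\pi_j$ is the average of $3y^2$ over $((j-1)/N,j/N)$. Convexity of $x\ln x$, used twice, gives
$$\sum a_i\ln(Na_i)\le\sum\pi_j\ln(N\pi_j)\le\int_0^13y^2\ln(3y^2)\,dy=\ln3-\tfrac23.$$
Sharpness is shown in Section 5. Q.E.D.

Finally, (14) leaves room for a density whose iteration is up to twice as fast as that of the uniform density. For mean square error, the true asymptotic factor is $3/2$.

**Theorem 4:** Let $r=2$, and let $\Lambda_N$ be the supremum of $\lambda_1$ over all log-concave densities. Then

$$\lim_{N\to\infty}\frac{\Lambda_N}{\sin^2(\pi/2N)}=\frac32. \tag{21}$$

The proof is in Appendix 2. The nearly extremal densities constructed there depend on $N$ and have a corner at every representative value.

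## 5. Examples

For the uniform density, all the $a_i$ are equal, and $b_i=a_i/2$ for $1\le i<N$. The vectors $f_i=\sin[k\pi(i-\frac12)/N]$ solve (6) with $\lambda_k=\sin^2(k\pi/2N)$.

For fixed $j\ge1$, the bound $1-\lambda_{N-j}\ge\sin^2[j\pi/(2N+2)]$ contained in (13) is therefore asymptotically attained. This end of the spectrum is a discrete analogue of the Payne–Weinberger inequality [15].

For the Gaussian density with $r=2$ and $N=4$, the levels are $\pm0.4528$ and $\pm1.510$ [3]. The resulting values, rounded, are as follows.

| $k$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| Lower bound in (13) | 0 | 0.146 | 0.500 | 0.854 |
| $\lambda_k$ | 0.112 | 0.407 | 0.759 | 1 |
| Upper bound in (13) | 0.345 | 0.655 | 0.905 | 1 |

For the exponential density $e^{-x}$, $x>0$, number the intervals from the right. Their lengths are determined, independently of $N$, by
$$h_1=\infty,\qquad v(h_{j+1})=u(h_j).$$
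Since $u<v$, these lengths decrease to zero. For $r=2$,
$$\frac1{u(h)}=\frac2h+\frac13+O(h),\qquad \frac1{v(h)}=\frac2h-\frac13+O(h).$$
Hence $1/h_{j+1}-1/h_j\to1/3$, and $jh_j\to3$.

The $j$ rightmost intervals have total probability $\exp(-h_{j+1}-\dots-h_N)$, which tends to $y^3$ when $j/N\to y>0$. So the output index, divided by $N$, converges in distribution to the density $3y^2$ on $(0,1)$. Lower semicontinuity of relative entropy under weak convergence gives
$$\liminf_{N\to\infty}\sum a_i\ln(Na_i)\ge\ln3-\tfrac23.$$
This proves the sharpness asserted in Theorem 3.

For the Laplacian density and even $N$, reflecting the exponential quantizer with $N/2$ levels gives a stationary quantizer. All its row-sums vanish by (7), so $\lambda_1=0$ for every $r>1$. The displacement by one full index in (13) therefore does occur.

Some hypothesis on the density is necessary. If it consists of $N$ narrow, widely separated lobes, with one level in each, then all $b_i$ vanish and every $\lambda_k$ equals 1.

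## 6. Summary

For a log-concave density and an $r$th power error with $r>1$, the entries of Fleischer's matrix obey the opposing inequalities
$$b_{i-1}+b_i\le a_i,\qquad a_ia_{i+1}\le4b_i^2.$$
Together they fix its normalized spectrum to within one index. For mean square error they also lead to the sharp bound on the entropy deficit of the output, and to the asymptotically best local rate of Lloyd's iteration.

The inequalities in (13) are not claimed to be sharp for every individual $k$. The counterpart of the constant $3/2$ for $r\ne2$ has not been determined.

## References

1. P. E. Fleischer, "Sufficient Conditions for Achieving Minimum Distortion in a Quantizer," IEEE Int. Conv. Rec., Part 1, 1964, pp. 104–111.
2. S. P. Lloyd, "Least Squares Quantization in PCM," IEEE Trans. Inform. Theory 28, 1982, pp. 129–137.
3. J. Max, "Quantizing for Minimum Distortion," IRE Trans. Inform. Theory 6, 1960, pp. 7–12.
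4. A. V. Trushkin, "Sufficient Conditions for Uniqueness of a Locally Optimal Quantizer for a Class of Convex Error Weighting Functions," IEEE Trans. Inform. Theory 28, 1982, pp. 187–198.
5. J. C. Kieffer, "Uniqueness of Locally Optimal Quantizer for Log-Concave Density and Convex Error Weighting Function," IEEE Trans. Inform. Theory 29, 1983, pp. 42–47.
6. J. C. Kieffer, "Exponential Rate of Convergence for Lloyd's Method I," IEEE Trans. Inform. Theory 28, 1982, pp. 205–210.
7. Q. Du, V. Faber and M. Gunzburger, "Centroidal Voronoi Tessellations: Applications and Algorithms," SIAM Review 41, 1999, pp. 637–676.
8. Q. Du, M. Emelianenko and L. Ju, "Convergence of the Lloyd Algorithm for Computing Centroidal Voronoi Tessellations," SIAM J. Numer. Anal. 44, 2006, pp. 102–119.
9. Y. Liu and G. Pagès, "Convergence Rate of Optimal Quantization and Application to the Clustering Performance of the Empirical Measure," arXiv:1811.08351.
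10. G. Boutoille and G. Pagès, "Optimal Bregman Quantization: Existence and Uniqueness of Optimal Quantizers Revisited," arXiv:2506.01746.
11. R. A. Horn and C. R. Johnson, "Matrix Analysis," 2nd ed., Cambridge University Press, 2013, Section 4.3.
12. D. Damanik, D. Hundertmark, R. Killip and B. Simon, "Variational Estimates for Discrete Schrödinger Operators with Potentials of Indefinite Sign," Comm. Math. Phys. 238, 2003, pp. 545–562.
13. P. F. Panter and W. Dite, "Quantization Distortion in Pulse-Count Modulation with Nonuniform Spacing of Levels," Proc. IRE 39, 1951, pp. 44–48.
14. S. Bobkov, "Extremal Properties of Half-Spaces for Log-Concave Distributions," Ann. Probab. 24, 1996, pp. 35–48.
15. L. E. Payne and H. F. Weinberger, "An Optimal Poincaré Inequality for Convex Domains," Arch. Rational Mech. Anal. 5, 1960, pp. 286–292.

## Appendix 1

### A Convexity Property of the Exponential Density

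**Lemma:** The function $L$ of (10) is smooth and convex on $[0,\infty)$, with $L(0)=0$ and $L'(0)=2/(r+1)$.

**Proof:** Put $q=r-1$ and $W=\ln(v/u)$, so that $L=h-qW$. With $\Phi(x)=\int_0^1y^qe^{xy}dy$, equation (9) becomes
$$rW=\ln\Phi\!\left(\frac{h}{1+e^W}\right)-\ln\Phi\!\left(\frac{-h}{1+e^{-W}}\right).$$
By the implicit function theorem, $W$ is smooth at $h=0$, with $W(0)=0$ and $W'(0)=1/(r+1)$. This gives the initial values of $L$. Smoothness for $h>0$ follows from (9). It remains to show that $w=W'$ is nonincreasing.

Define
$$\tau=\alpha-\beta=\tanh(L/2),\qquad m=(v-u)/h.$$
Since $(hm)'=\tau$, the number $m(h)$ is the mean of $\tau$ over $(0,h)$. Also
$$\tau'=\frac{(1-\tau^2)L'}2,\qquad m'=\frac{\tau-m}h,\qquad w=\frac\alpha v-\frac\beta u=\frac{2(\tau-m)}{h(1-m^2)}.$$
Differentiating $w$ and using $L'=1-qw$ gives

$$w'=\alpha\beta\left(\frac1u+\frac1v\right)L'-\left(\frac\alpha v+\frac\beta u\right)w=-E\zeta, \tag{A1-1}$$

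where
$$E=\frac{1-\tau^2}{h(1-m^2)}>0,\qquad Q=\frac{2(1-\tau m)}{1-\tau^2}>0,\qquad \zeta=(q+Q)w-1.$$
Further differentiation yields

$$h(1-\tau^2)Q'=2(\tau-m)(hL'-\tau)+hL'm(1-\tau^2), \tag{A1-2}$$

$$\zeta'=Q'w-(q+Q)E\zeta,\qquad \zeta(0+)=0. \tag{A1-3}$$

Near zero, $\tau\sim L'(0)h/2$ and $m\sim L'(0)h/4$. Hence, for small $h>0$,

$$hL'>\tau>m>0. \tag{A1-4}$$

Let $(0,h_0)$ be the largest such interval on which (A1-4) holds. There $w>0$, and $Q'>0$ by (A1-2). Equation (A1-3) then shows that $\zeta'>0$ wherever $\zeta<0$. Since $\zeta(0+)=0$, it follows that $\zeta\ge0$. By (A1-1), $w$ is nonincreasing and $L$ is convex on $(0,h_0)$.

Suppose $h_0$ is finite. Convexity gives $L'\ge L'(0)>0$ on $[0,h_0]$. So $\tau$ is strictly increasing there, and $0<m(h_0)<\tau(h_0)$. Convexity also gives
$$h_0L'(h_0)\ge L(h_0)\ge2\tau(h_0).$$
Thus (A1-4) holds at $h_0$, and by continuity slightly beyond it. This contradiction shows that $h_0=\infty$. Q.E.D.

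## Appendix 2

### On the Best Rate of Lloyd's Iteration

**Theorem 4:** For $r=2$, $N^2\Lambda_N\to3\pi^2/8$.

**Proof:** Set $z_0=z_{N+1}=0$ and $c_0=c_N=1$, and define
$$D=\sum_{i=0}^Nc_i(z_{i+1}-z_i)^2,\qquad X=\sum_{i=1}^NV_iz_i^2,\qquad Y=\sum_{i=1}^{N-1}(c_i-1)(z_i^2+z_{i+1}^2).$$
Then $z^T(2I-C)z=D-Y$. By (16) and $SMS\ge0$,

$$4\lambda_1=\min_{z\ne0}\frac{D+X-Y}{\sum z_i^2},\qquad X+Y\le D. \tag{A2-1}$$

*Local expansions.* For a finite interval $R_i$ of length $h_i$, define a positive measure $\nu_i$ on $(0,1]$ by
$$\nu_i(0,y]=h_i[\ell'(e_{i-1})-\ell'(e_{i-1}+h_iy)].$$
Call its mass $\delta_i$. Suppose that $h_i|\ell'|\le\eta$ on the closure of each interval concerned, with $\eta$ small. Then, with absolute constants,

$$V_i=\int y(1-y)\,d\nu_i+O(\eta\delta_i), \tag{A2-2}$$

$$c_i-1=\frac16\int y^3d\nu_i+\frac16\int(1-y)^3d\nu_{i+1}+O\bigl(\eta(\delta_i+\delta_{i+1})+\eta^3\bigr). \tag{A2-3}$$

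For $i=1$ and $i=N$, the right side of (A2-2) has an additional nonnegative boundary term.

To prove (A2-2), let $\xi$ be the signal conditioned on $R_i$ and rescaled to $(0,1)$. Its density is $1+O(\eta)$. By (7),
$$V_i=2\int\operatorname{Cov}(\xi,\mathbf 1_{\xi\ge y})\,d\nu_i(y),$$
and the covariance is $y(1-y)/2+O(\eta)$.

To prove (A2-3), rescale $R_{i+1}$ to $(0,1)$. Write $f(y)=h_{i+1}\ell'(e_i+h_{i+1}y)$ and
$$m_j=\int_0^1y^j\exp\left(\int_0^yf\right)dy.$$
Then $t_{i+1}=2m_1/m_0^2$ and $d_i/h_{i+1}=m_1/m_0$. These are smooth functionals of $f$ in the supremum norm, and their first-order terms are
$$\ln t_{i+1}=-\int_0^1(1-y)^2f\,dy+O(\eta^2),\qquad \frac{2d_i}{h_{i+1}}=1+\int_0^1y(1-y)f\,dy+O(\eta^2).$$
For constant $f$, direct expansion gives $\ln t_{i+1}=-f/3-f^2/18+O(|f|^3)$.

In general $f(y)=\sigma h_{i+1}-\nu_{i+1}(0,y]$, where $\sigma=\ell'(e_i)$. Between $f$ and the constant $\sigma h_{i+1}$, the derivative of the functional $\ln t_{i+1}$ differs by $O(\eta)$ from its derivative at zero. Hence, up to the error allowed in (A2-3),
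$$\ln t_{i+1}=-\frac{\sigma h_{i+1}}3-\frac{\sigma^2h_{i+1}^2}{18}+\frac13\int(1-y)^3d\nu_{i+1}.$$
By reflection, to the same accuracy,
$$\ln s_i=\frac{\sigma h_i}3-\frac{\sigma^2h_i^2}{18}+\frac13\int y^3d\nu_i.$$
The two expressions for $d_i$ give
$$2d_i=h_{i+1}\left[1+\frac{\sigma h_{i+1}}6+O(\delta_{i+1}+\eta^2)\right]=h_i\left[1-\frac{\sigma h_i}6+O(\delta_i+\eta^2)\right].$$
Therefore $\sigma(h_i-h_{i+1})/3=\sigma^2(h_i^2+h_{i+1}^2)/18$, again up to the allowed error. The terms in $\sigma$ cancel from $2\ln c_i=\ln s_i+\ln t_{i+1}$, and (A2-3) follows.

*The upper bound.* Fix a nonzero smooth function $\varphi$ with compact support in $(0,1)$. Consider those $i$ for which $i/N$ lies in a fixed compact subinterval of $(0,1)$ whose interior contains that support. In this part, constants depend on these choices but not on $p$.

By (8) and (19),
$$s_i\ge\sqrt{\frac{a_{i+1}}{a_i}}\ge\frac{N-i}{N+1-i},\qquad t_i\ge\sqrt{\frac{a_{i-1}}{a_i}}\ge\frac{i-1}{i}.$$
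Since $s_i+t_i\le2$, both equal $1+O(1/N)$. By (12), every supporting slope of $\ell$ at $e_i$ is $O(1/(Nd_i))$.

Suppose $d_i\ge d_{i-1}$; the other case is symmetric. Then $h_i\le2d_i$, so $h_i\ell'\ge-O(1/N)$ on $R_i$. The centroid lies no farther left than that of an exponential density with this least slope. Hence $d_{i-1}\ge h_i/3$ for large $N$, and the slope bound at $e_{i-1}$ gives $h_i\ell'\le O(1/N)$.

Thus the expansions apply with $\eta=O(1/N)$. Also $d_i/d_{i-1}=1+O(1/N)$, so all the $h_i$ in this range are comparable. The decrements of $\ell'$ telescope, and therefore $\sum\delta_i=O(1/N)$.

Take $z_i=\varphi(i/N)$. Equations (A2-2) and (A2-3) give
$$X=\sum z_i^2\int y(1-y)\,d\nu_i+O(N^{-2}),$$
$$3Y=\sum z_i^2\int[y^3+(1-y)^3]\,d\nu_i+O(N^{-2}).$$
Since $y(1-y)\le\frac14\le y^3+(1-y)^3$, we have $X\le3Y+O(N^{-2})$. Together with (A2-1), this yields
$$D+X-Y=D+\tfrac12(X+Y)+\tfrac12(X-3Y)\le\tfrac32D+O(N^{-2}).$$
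Uniformly in $p$, $ND\to\int\varphi'^2$ and $N^{-1}\sum z_i^2\to\int\varphi^2$. The infimum of $\int\varphi'^2/\int\varphi^2$ is $\pi^2$. Hence
$$\limsup_{N\to\infty}4N^2\Lambda_N\le\tfrac32\pi^2.$$

*The lower bound.* Fix $0<\omega<\pi$, and put
$$w(y)=\cos\bigl[\omega(y-\tfrac12)\bigr],\qquad \sigma_i=\frac{3w'(i/N)}{2N},\qquad i=0,\dots,N.$$
The function $w$ is positive on $[0,1]$, and the $\sigma_i$ decrease. Starting from $d_0=1/w(0)$, define $d_1,\dots,d_N$ by

$$\int_0^{d_{i-1}}ye^{-\sigma_{i-1}y}dy=\int_0^{d_i}ye^{\sigma_iy}dy. \tag{A2-4}$$

For large $N$, and $d_{i-1}$ in a fixed compact subset of $(0,\infty)$, this equation is solvable and gives
$$\frac1{d_i}-\frac1{d_{i-1}}=\frac{\sigma_{i-1}+\sigma_i}3+O(N^{-2}).$$
By induction, $1/d_i=w(i/N)+O(1/N)$ for all $i\le N$.

Lay out consecutive intervals of lengths $h_i=d_{i-1}+d_i$, and set $x_i=e_{i-1}+d_{i-1}$. Let $\ell$ be continuous, with slope $\sigma_{i-1}$ on $(e_{i-1},x_i)$ and slope $\sigma_i$ on $(x_i,e_i)$. At the last end-point, read $\ell'(e_N)$ as $\sigma_N$. After normalization, $p=e^\ell$ is a log-concave density on $(e_0,e_N)$. By (A2-4), the quantizer is stationary.

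Here $\eta=O(1/N)$ on every interval. Each $\nu_i$ is a single atom at $y=\frac12+O(1/N)$, of mass
$$\delta_i=h_i(\sigma_{i-1}-\sigma_i)=\frac{3\omega^2}{N^2}+O(N^{-3}).$$
The local expansions give
$$V_i\ge\frac{3\omega^2}{4N^2}-O(N^{-3}),\qquad c_i-1=\frac{\omega^2}{8N^2}+O(N^{-3})\quad(1\le i<N).$$
Consequently, for every $z$,
$$X-Y\ge\left(\frac{\omega^2}{2N^2}-O(N^{-3})\right)\sum z_i^2.$$
Since $c_i\ge1$, also $D\ge4\sin^2\frac{\pi}{2N+2}\sum z_i^2$. By (A2-1),
$$\liminf_{N\to\infty}4N^2\Lambda_N\ge\pi^2+\tfrac12\omega^2.$$
Letting $\omega\to\pi$ completes the proof. Q.E.D.
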